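# Adaptive Bet-Hedging under Extinction Risk: Robustness and Breakdown of the Log-Optimal Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Tal and Tran (2020) modelled bet-hedging as a contest between two lineages, won either by the larger one after $n$ generations or by the first to reach a target size. For two environments and no extinction they identified the log-optimal (Kelly) strategy as the unique pure equilibrium, and they examined its robustness to extinction by simulation. We analyse both games with an extinction threshold $d$, assuming finitely many i.i.d. environments, uniform founding sizes and a positive optimal growth rate.

For small $d$ and all $n$, every pure or mixed equilibrium of the fixed-horizon game is supported within $O(d^\beta/n)$ of Kelly, for any positive $\beta\le2$ below the Lundberg exponent of the Kelly lineage. In general neither this range of $\beta$ nor the factor $1/n$ can be improved. A mean-square analogue holds for the minimal-time game.

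For arbitrary $d$, an explicit inequality for each game decides, except in the case of equality, whether symmetric equilibria approach Kelly as the horizon or target grows. When the fixed-horizon inequality is strictly reversed, the number of strategies in a symmetric equilibrium tends to infinity. If some strategy never shrinks while Kelly sometimes does, each game has a single critical threshold. It is at least $d_*\approx0.146$ times the largest founding size, and $d_*$ is optimal for the fixed-horizon game.

*Keywords: bet-hedging, Kelly gambling, competitive optimality, extinction threshold, mixed equilibrium, polymorphism.*

## 1. Introduction

> "The race is not to the swift, nor the battle to the strong … but time and chance happeneth to them all." (Ecclesiastes 9:11)

A genotype that spreads its offspring over several phenotypes resembles a gambler who spreads a bankroll over several horses. In both cases the usual prescription is to maximize expected logarithmic growth (Kelly, 1956; Breiman, 1961; Cohen, 1966). Bell and Cover (1980, 1988) gave this prescription a finite-time justification: after a uniform randomization of initial capital, it also solves a head-to-head contest.

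That argument allows wealth to recover from any positive level. A lineage that falls below a viable size does not recover, so a slow lineage can win by outliving a fast one. We ask how far this possibility moves the equilibrium, and when it overturns it.

### 1.1 Background: The two-lineage contest

Tal and Tran (2020) introduced two games with an extinction threshold, one decided at a fixed horizon and one by the time needed to reach a target. Their Propositions 3–6 state that, with two environments and the threshold removed, Kelly against Kelly is the unique pure equilibrium of both games. Their simulations suggest that it survives low thresholds, and that at high thresholds equilibria can move, multiply or disappear. They leave the effect of high thresholds as an open problem.

Theorem 1 below recovers their equilibrium result as the case $d=0$, for any number of environments and with uniqueness among mixed strategies. It also proves robustness uniformly in the horizon. Theorems 2 and 4 locate the breakdown in the two games, and Theorem 3 computes the displacement of the fixed-horizon equilibrium. All proofs are in the appendices.

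## 2. Methods

### 2.1 The growth model

The environments $X_1,X_2,\dots$ are i.i.d. on $\{1,\dots,k\}$ with probabilities $p_i>0$. Phenotype $j$ has fitness $o_{ij}\ge0$ in environment $i$. The matrix $O=[o_{ij}]$ has linearly independent columns, so that different strategies grow differently. A strategy is a probability vector $f$ over phenotypes, and
$$\bar o_i(f)=\sum_jo_{ij}f_j,\qquad W_t(f)=\prod_{r=1}^t\bar o_{X_r}(f),\qquad G(f)=\sum_ip_i\log\bar o_i(f).$$
We assume $\max G>0$. The unique maximizer $f^*$ is the Kelly strategy. The growth forgone by $f$ and the Lundberg exponent of $f^*$ are
$$\gamma(f)=G(f^*)-G(f),\qquad \theta=\sup\Big\{\beta>0:\sum_ip_i\bar o_i(f^*)^{-\beta}<1\Big\}\in(0,\infty].$$

Two lineages share the environment and have sizes $UW_t(f)$ and $VW_t(g)$. The founding sizes $U,V$ are uniform on $(0,1)$, independent of each other and of the environment. Up to scale, this is the law used in Tal and Tran's computation of the payoff.

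A lineage is extinct from the first $t\ge0$ at which its size is at most $d\in[0,1)$. Thus the threshold also applies to founders, as in the recursion of their Section 2.5; their Eq. (5) starts at $t=1$.

### 2.2 The two payoff functions

In the *fixed-horizon game*, a lineage *qualifies* if it is alive at time $n\ge1$. Of two qualifiers, the larger at time $n$ wins. In the *minimal-time game*, a lineage qualifies if it reaches a target $c>1$ before extinction. Of two qualifiers, the earlier wins, with ties decided by size. In both games a sole qualifier wins.

Let $\Pi(f,g)$ be the probability that $f$ wins against $g$. Following Tal and Tran, the respective payoffs are
$$M_n(f,g)=\Pi(f,g),\qquad M_c(f,g)=\frac{\Pi(f,g)}{\Pi(f,g)+\Pi(g,f)},$$
with $0/0=1/2$. In the minimal-time game we put $n=\lceil\log c/\log\max_{ij}o_{ij}\rceil$, a lower bound on the time needed to qualify.

A mixed strategy is a probability measure on strategies, and may be read as a polymorphic population of lineages. For $d>0$ the fixed-horizon game has a symmetric mixed equilibrium. So does the minimal-time game if every strategy has $\bar o_i(f)>1$ for some $i$ (Appendix C).

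### 2.3 Low thresholds: robustness at every horizon

**Theorem 1.** *Let $0<\beta\le2$ and $\beta<\theta$. There are $d_0,C>0$, depending only on $p,O,\beta$, such that the following hold for all $d\in[0,d_0]$ and every horizon or target.*

*(i) Both strategies of any Nash equilibrium of $M_n$, pure or mixed, are supported in $\{f:|f-f^*|\le Cd^\beta/n\}$.*

*(ii) Every equilibrium strategy $\mu$ of $M_c$ satisfies $\int\min(1,n\gamma)\,d\mu\le Cd^{2\beta}/n$. If it is a pure strategy $f$, then $|f-f^*|\le Cd^\beta/n$.*

*(iii) In either game, no deviation from $(f^*,f^*)$ gains more than $Cd^{2\beta}/n$. For $d=0$ this pair is a strict equilibrium and the only equilibrium.*

The proof (Appendices A–C) uses only the deviation to $f^*$, so it also applies to any finite strategy set containing $f^*$. If no other member of the set lies within $Cd^\beta/n$ of $f^*$, then $(f^*,f^*)$ is the unique equilibrium of $M_n$ on that set. This agrees with the stability seen in simulated payoff matrices.

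### 2.4 Arbitrary thresholds: persistence or breakdown

Fix $d\in(0,1)$. Given the environments, a lineage playing $f$ eventually goes extinct with probability
$$\alpha_f=\min\big(1,\ d/\inf_{t\ge0}W_t(f)\big).$$
Write $w=\sup_{t\ge0}1/W_t(f^*)$ and $\alpha=\alpha_{f^*}=\min(1,dw)$, and define
$$q=E\alpha,\qquad v=\tfrac12(1-E\alpha^2),\qquad R=\sup_fE[(1-\alpha_f)\alpha].$$
Here $q$ is Kelly's extinction probability and $v$ is its long-horizon payoff against itself. The quantity $R$ is the best chance of surviving while a Kelly rival dies out.

**Theorem 2.** *Consider the fixed-horizon game with $d\in(0,1)$.*

*(i) If $R<v$, there is $C$ such that for all large $n$ every symmetric equilibrium is supported in $\{|f-f^*|\le C/n\}$. If also $2q<1+d^2$, this holds for all equilibria.*

*(ii) If $R>v$, every weak limit point $\mu$ of symmetric equilibria, as $n\to\infty$, satisfies*
$$\mu\{f^*\}<1,\qquad \mu\{G=x\}=0\quad\text{for every }x\in[-\infty,G(f^*)).$$
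*Hence the number of strategies in the support of a symmetric equilibrium tends to infinity. In particular, no pure symmetric equilibrium exists for large $n$.*

Since $R\le q$ and $v\ge(1-q)/2$, both conditions in (i) hold whenever $q<1/3$.

We can also compute the displacement. For a vector $x$ with $\sum_jx_j=0$, put $\xi_i(x)=(Ox)_i/\bar o_i(f^*)$ and $S_t(x)=\sum_{r\le t}\xi_{X_r}(x)$. Let $\mathcal T$ be the set of times $t\ge0$ at which $W_t(f^*)$ is minimal, and let $b_t=\min(1,d/\min_{0\le r\le t}W_r(f^*))$. The function
$$J(x)=E\Big[\alpha^2\mathbf 1_{\{\alpha<1\}}\min_{t\in\mathcal T}S_t(x)\Big]-\frac12\sum_{t\ge1}E\big[(b_t^2-b_{t-1}^2)S_t(x)\big]-\frac v2\sum_ip_i\xi_i(x)^2$$
is strongly concave and so has a unique maximizer $x^*$.

**Theorem 3.** *Suppose that $R<v$, that all coordinates of $f^*$ are positive, and that $P(dw=1)=0$. Then*
$$f=f^*+x^*/n+o(1/n),$$
*uniformly over the supports of the equilibria covered by Theorem 2(i).*

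*Moreover, for every $\theta\in(0,\infty)$ there is a two-environment model with exponent $\theta$, and a sequence $d\to0$ satisfying these assumptions, along which $|x^*|\ge\kappa\,(d^2+d^\theta\log(1/d))$ for some $\kappa>0$.*

Thus Theorem 1(i) fails in general if $\beta>2$, if $\beta\ge\theta$, or if $1/n$ is replaced by $o(1/n)$.

### 2.5 Minimal time to a distant target

**Theorem 4.** *Fix $d\in(0,1)$, and let $\mu_c$ be equilibrium strategies of $M_c$ along any sequence $c\to\infty$. If $R<1-q$, then $\mu_c$ converges weakly to the point mass at $f^*$. If $R>1-q$, no subsequence does.*

### 2.6 Critical thresholds

Call $f$ *safe* if $\bar o_i(f)\ge1$ for all $i$. The Dutch book strategy of Tal and Tran, when it exists, is safe.

**Corollary 5.** *Suppose that some strategy is safe and $f^*$ is not. Then $R=(1-d)q$, and there are $0<d_1<d_2<1$ such that $R-v$ has the sign of $d-d_1$ and $R-(1-q)$ has the sign of $d-d_2$. For $0<d<d_1$, Theorem 2(i) applies to all equilibria. Furthermore $d_1\ge d_*$, where $d_*\approx0.146$ is the root in $(0,1)$ of*
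$$d\,\big(3+2\log(1/d)\big)=1.$$
*No larger constant is valid for all such models.*

## 3. Discussion

Under the assumptions of Corollary 5, extinction has two distinct effects on the fixed-horizon game. Below $d_1$ it causes at most a displacement of order $1/n$. Extinction risk is concentrated in the early generations, whereas the cost of suboptimal growth accumulates over all of them.

Above $d_1$, a safe lineage does better against a Kelly population than Kelly itself does. But a substantial block of lineages sharing a suboptimal growth rate can be outgrown by a slightly faster competitor at almost no extra risk. This is why unboundedly many strategies must coexist. Between $d_1$ and $d_2$ the two games disagree: equilibria of the minimal-time game still approach Kelly.

### 3.1 Other approaches to growth and risk

Busseti et al. (2016) constrain a single gambler's drawdown probability through a negative moment of the growth factor. The same kind of moment defines $\theta$. Mendívil-Carboni et al. (2026) find, by simulation and a heuristic approximation, that small populations evolve safer strategies than the growth maximizer in a birth–death model.

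Continuously mixed equilibria are familiar in duels and in contests where players choose their failure probability directly (Hilhorst and Appert-Rolland, 2017; Abraham, 2023). Appendix E adapts the standard overtaking argument for such games. The summation of equilibrium conditions in Appendix C is the usual argument for stable games (Hofbauer and Sandholm, 2009).

### 3.2 Relation to the competitive optimality of Bell and Cover

Combining a uniform randomization with $E[W_t(f)/W_t(f^*)]\le1$ is the idea of Bell and Cover. Garivaltis (2018) carried it to continuous time. Ramdas (2026) extends it to numeraire e-variables and notes that the comparison time may depend on the opponent's randomization, as it does in our inequality (A2).

These results have no absorbing threshold. With a threshold, the founding sizes that survive depend on both the strategy and the environmental path. Most of our work consists in controlling this dependence uniformly in $n$.

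Inequality (A2) also replaces a step in Tal and Tran's Proposition 5, where a fixed-time bound is applied on an event defined by the hitting time although the two events are dependent.

## 4. Conclusion

For i.i.d. environments and uniform founding sizes, the log-optimal equilibrium is robust to low extinction thresholds at every horizon and target. For long contests, the comparison of $R$ with $v$, or with $1-q$, determines whether symmetric equilibria stay near it.

We have not treated the equality cases or shown that the minimal-time rate is sharp. For $d>0$ we locate the equilibria without claiming that they are exactly pure or unique.

## Appendix A. Comparison with the Kelly lineage

Fix $\beta$ as in Theorem 1. The positive constants $\kappa,C$ may change from line to line. They depend on $p,O,\beta$, and from Appendix D on also on $d$. They never depend on $n$, $c$ or the strategies. Write $[x]_b^1=\max(b,\min(1,x))$. Appendices A and B treat both games at once.

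Let $a_f$ be the probability, given the environments, that $f$ fails to qualify, and put $b=a_{f^*}$. Qualifying is monotone in the founding size $u$, so the lineage qualifies if $u>a_f$ and fails if $u<a_f$. Also $a_f\ge d$. Almost surely exactly one lineage wins unless both fail, whence
$$\Pi(f,g)+\Pi(g,f)=1-E[a_fa_g].\tag{A1}$$

Put $Z_t=W_t(f)/W_t(f^*)$. For $u\in(0,1)$, let $T(u)=n$ in the fixed-horizon game and $T(u)=\inf\{t:uW_t(f)\ge c\}$ in the minimal-time game. In both cases $T(u)\ge n$. If $f$ wins against $f^*$, then either the rival fails to qualify or it is smaller at time $T(U)$. Integrating over $V$ gives
$$\Pi(f,f^*)\le E\int_{a_f}^1[uZ_{T(u)}]_b^1\,du,\tag{A2}$$
with equality in the fixed-horizon game. We shall estimate the loss
$$L(f)=\Pi(f^*,f^*)-\Pi(f,f^*),\qquad\text{where}\quad\Pi(f^*,f^*)=\tfrac12(1-Eb^2)=E\int_b^1u\,du.$$

Put
$$r_i=\frac{\bar o_i(f)}{\bar o_i(f^*)}-1,\qquad\bar r=\sum_ip_ir_i,\qquad\delta=\delta(f)=\max_i|r_i|,\qquad\rho=\rho(f)=\min(1,\sqrt{n\gamma}).$$
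Then $\delta$ is comparable to $|f-f^*|$. Optimality of $f^*$ gives $\bar r\le0$, so $Z$ is a nonnegative supermartingale; we write $Z_\infty$ for its limit.

On the bounded range of the $r_i$ we have $\log(1+r)\le r-\kappa r^2$ and $\sqrt{1+r}\le1+r/2-\kappa r^2$. Also $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. Hence
$$\gamma\ge\kappa\delta^2,\qquad\gamma\le|\bar r|+\delta^2\ \text{ if }\delta\le\tfrac12,\qquad E\sqrt{Z_n}\le e^{-\kappa n\min(\gamma,1)}.\tag{A3}$$

For $\delta\le1/2$, the walk $s_t=s_t(f)=\log Z_t$ has steps bounded by $2\delta$, with mean $-\gamma$ and variance $\sigma^2\le4\delta^2$. The martingale $\tilde s_t=s_t+\gamma t$ has steps bounded by $4\delta$, and also by $C\sigma$ because all $p_i>0$. Thus $\delta\le C(\sigma+\gamma)$, and (A3) gives $\gamma\le|\bar r|+C\sigma^2+C\delta\gamma$. Fix $\delta_0\le1/2$ so small that
$$\gamma\le C(|\bar r|+\sigma^2)\ \text{ for }\delta\le\delta_0,\qquad\lambda:=(1-\delta_0)^{-\beta}\sum_ip_i\bar o_i(f^*)^{-\beta}<1.\tag{A4}$$
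For $\delta\le\delta_0$ we then have $EW_t(f)^{-\beta}\le\lambda^t$, and $W_t(f)\ge(1-\delta_0)^tW_t(f^*)\to\infty$ almost surely.

Call $f$ *near* if $\delta\le\delta_0$ and $n\gamma\le1$, and *far* otherwise. By (A3), near strategies have $\delta\le C\rho/\sqrt n$ and far strategies have $\rho\ge\kappa$. Finally, put
$$A_t=\min\Big(1,\frac d{(1-\delta_0)^tW_t(f^*)}\Big),\qquad Y=\sup_{t\ge0}(1+t)A_t.$$
Then $EA_t^2\le EA_t^\beta\le d^\beta\lambda^t$, and so $EY^2\le Cd^\beta$.

**Lemma A.1.** *If $\delta(f)\le\delta_0$, then $a_f\le Y$ and $|a_f-b|\le2\delta Y$.*

*Proof.* Let $0<u<a_f$. The $f$-lineage founded at $u$ goes extinct at some time $t$ before qualifying. Then $u\le A_t$, which gives $a_f\le Y$. The Kelly lineage founded at $ue^{-2\delta t}$ is no larger at any time up to $t$, so it also fails. Hence
$$b\ge ue^{-2\delta t}\ge u-2\delta tA_t\ge u-2\delta Y.$$
Let $u\uparrow a_f$, and then exchange the roles of $f$ and $f^*$. ∎

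**Lemma A.2.** *For every $f$, the function $H(u)=u-E\min(1,uZ_{T(u)})$ is nonnegative and $\int_{1/2}^1H(u)\,du\ge\kappa\rho^2$.*

*Proof.* Put $x=1-EZ_n$ and $D=E(1-Z_n)_+$. Optional stopping gives $EZ_{T(u)}\le1-x$, so $H(u)\ge ux\ge0$. Since $(1-Z_t)_+$ is a bounded submartingale, $E(1-Z_{T(u)})_+\ge D$. The inequality $\min(1,uz)\le u\min(1,z)+1-u$ then gives $H(u)\ge uD-(1-u)$. Therefore
$$\int_{1/2}^1H(u)\,du\ge\max(x/4,\ D^2/8).$$

If $\delta>\delta_0$, then $D\ge1-E\sqrt{Z_n}\ge\kappa$ by (A3).

If $\delta\le\delta_0$, then $x=1-(1+\bar r)^n\ge\kappa\min(1,n|\bar r|)$. Also $E\tilde s_n^2=n\sigma^2$ and $E\tilde s_n^4\le Cn^2\sigma^4$. Hölder's inequality yields $E(\tilde s_n)_-=\frac12E|\tilde s_n|\ge\kappa\sigma\sqrt n$, and the Paley–Zygmund inequality gives $P(\tilde s_n\le-\kappa\sigma\sqrt n)\ge\kappa$. As $s_n\le\tilde s_n$, we obtain $D\ge\kappa\min(1,\sigma\sqrt n)$. Now apply (A4). ∎

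## Appendix B. The cost of deviating under a low threshold

**Proposition B.1.** *There is $d_0>0$ such that, for all $d\le d_0$, all $f$ and every horizon or target,*
$$L(f)\ge\kappa\rho^2-Cd^\beta\rho/\sqrt n.$$

*Proof.* Since $[x]_b^1\le b+\min(1,x)$, inequality (A2) and the two lemmas give
$$L(f)\ge\kappa\rho^2-\tfrac32Eb\ge\kappa\rho^2-Cd^{\beta/2}.$$
This settles $d=0$, and also far $f$ once $d_0$ is small.

Let $f$ be near and $0<d\le1/2$. Put
$$\ell=\log(e/d),\qquad\bar T=T(d),\qquad s(u)=s_{T(u)},\qquad\hat s=\max_{t\le\bar T}|s_t|.$$
Then $|s(u)|\le\hat s$ for $u\ge d$. In the minimal-time game $P(\bar T>t)\le(c/d)^\beta\lambda^t$, so in both games $\|\bar T\|_4\le Cn\ell$. The Burkholder–Davis–Gundy inequality gives
$$\|\hat s\|_4\le\gamma\|\bar T\|_4+C\delta\|\bar T\|_2^{1/2}\le C\ell\rho.$$

Using $[x]_b^1=\min(1,x)+(b-x)_+$ in (A2), we get $-L(f)\le I_1+I_2+I_3+I_4$, where
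$$I_1=E\int_d^1\big(\min(1,ue^{s(u)})-u\big)\,du,\qquad I_2=E\int_d^b\big(u-\min(1,ue^{s(u)})\big)\,du,$$
$$I_3=E\int_b^1\big(b-ue^{s(u)}\big)_+\,du,\qquad I_4=E\int_{a_f}^b[ue^{s(u)}]_b^1\,du.$$
The last integral is oriented.

Lemma A.2 gives $I_1\le-\kappa\rho^2$. The map $s\mapsto[ue^s]_b^1$ is 1-Lipschitz, so Lemma A.1 gives
$$I_4\le2\delta E[Y(Y+\hat s)]\le C\delta\,(d^\beta+d^{\beta/2}\ell\rho).$$

From $e^y\ge1+y$ we have, for $u\ge d$,
$$u-\min(1,ue^{s(u)})\le-us(u)+u(\hat s+\log u)_+,\qquad(b-ue^{s(u)})_+\le b\big(\hat s-\log(u/b)\big)_+.$$
Integrate the two positive parts on the right over $(d,b)$ and $(b,1)$ respectively, using $\log u$ as the variable. Each contributes at most $b\hat s^2/2$. Since $E[b\hat s^2]\le\|b\|_2\|\hat s\|_4^2$, we obtain
$$I_2+I_3\le Cd^{\beta/2}\ell^2\rho^2+\gamma E[b\bar T]-\int_d^1u\,E[\tilde s_{T(u)};\,u<b]\,du.$$
The middle term is at most $Cd^{\beta/2}\ell\rho^2$.

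For the last term, let $\tau_u$ be the extinction time of the Kelly lineage founded at $u$, and let $F_u$ be the event that this lineage fails to qualify. Inside the integral we may replace $\{u<b\}$ by $F_u$. The event $F_u$ implies $\tau_u<\infty$ and is determined at time $\tau_u$. Since $ET(u)<\infty$ and the steps are bounded, optional stopping gives
$$\big|E[\tilde s_{T(u)};F_u]\big|=\big|E[\tilde s_{T(u)\wedge\tau_u};F_u]\big|\le4\delta\sum_tt\,P(u\le A_t).$$
Integration against $u\,du$ bounds the last term by $2\delta\sum_tt\,EA_t^2\le C\delta d^\beta$.

Using $\delta\le C\rho/\sqrt n$, we conclude that
$$L(f)\ge(\kappa-Cd^{\beta/2}\ell^2)\rho^2-Cd^\beta\rho/\sqrt n.$$
It remains to take $d_0$ small. ∎

## Appendix C. Equilibria under low thresholds

**Existence.** For $d>0$ the payoff $M_n$ is continuous. Indeed, for fixed $(f,g)$, almost surely no size equals $d$ and no two positive sizes tie, so the outcome is locally constant in $(f,g)$.

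The same argument applies to $M_c$ if every strategy has some $\bar o_i(f)>1$. Each lineage then leaves $(d,c)$ in finite time, almost surely without landing on an endpoint, and the denominator is positive.

A closed-graph correspondence with nonempty convex values, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). Applied to mixed best replies, this gives a symmetric equilibrium.

**The fixed-horizon payoff.** Put $\Phi(a,a',s)=\int_a^1[ue^s]_{a'}^1\,du$. Then
$$M_n(f,g)=E\,\Phi\big(a_f,a_g,s_n(f)-s_n(g)\big).$$
Here $s=\pm\infty$ is allowed, and $\Phi=0$ when $a_f=1$. The partial derivatives are
$$\partial_a\Phi=-[ae^s]_{a'}^1,\qquad\partial_{a'}\Phi=\big(\min(1,a'e^{-s})-a\big)_+,$$
$$\partial_s\Phi=\tfrac12\big(e^{-|s|}-\max(a^2e^s,a'^2e^{-s})\big)_+.\tag{C1}$$
All three are bounded by 1 in absolute value and are 1-Lipschitz in $s$. The first is also 1-Lipschitz in $a'$.

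**Lemma C.1.** *For $d>0$ and all $f,g$,*
$$|M_n(f,g)-M_n(f^*,g)-M_n(f,f^*)+M_n(f^*,f^*)|\le C\rho(f)\rho(g).$$

*Proof.* For near $f$, the variable $\Delta_f=|a_f-b|+|s_n(f)|$ satisfies $\|\Delta_f\|_2\le C\rho(f)$.

If both strategies are near, change $a_f,s_n(f),a_g,s_n(g)$ one at a time. The mixed difference splits into four rectangle differences, whose sum is at most $\Delta_f\Delta_g$ in absolute value by (C1). Apply Cauchy–Schwarz.

If only $f$ is near, the expression is at most $2E\Delta_f$, while $\rho(g)\ge\kappa$. The case where only $g$ is near is the same. If both are far, the bound is trivial. ∎

**Lemma C.2.** *Let $(\mu,\nu)$ be an equilibrium of $M_n$ with $d>0$. Suppose that $L\ge\kappa\rho^2-\varepsilon\rho$ everywhere and that*
$$\int(\kappa\rho^2-\varepsilon\rho)\,d(\mu+\nu)\le0.\tag{C2}$$
*Then $\rho\le C\varepsilon$ on both supports. If $C\varepsilon<1$, then also $|f-f^*|\le C'\varepsilon/\sqrt n$ there.*

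*Proof.* By (C2) and Cauchy–Schwarz, $\int\rho\,d(\mu+\nu)\le C\varepsilon$. By continuity, every $f$ in the support of $\mu$ is a best reply to $\nu$. Lemma C.1 then gives
$$0\le M_n(f,\nu)-M_n(f^*,\nu)\le-L(f)+C\rho(f)\int\rho\,d\nu\le-\kappa\rho(f)^2+C\varepsilon\rho(f).$$
The same argument applies to $\nu$. When $\rho<1$, (A3) gives $\delta\le C\rho/\sqrt n$. ∎

To verify (C2), define
$$\Lambda(f,g)=M_n(f^*,f)+M_n(f^*,g)-M_n(f,g)-M_n(g,f).$$
By (A1),
$$\Lambda(f,g)=L(f)+L(g)+E[(a_f-b)(a_g-b)].\tag{C3}$$
At an equilibrium neither player gains by switching to $f^*$, so $\iint\Lambda\,d\mu\,d\nu\le0$.

*Proof of Theorem 1.* Put $\varepsilon=Cd^\beta/\sqrt n$. For every $f$,
$$\|a_f-b\|_2\le C\rho(f),\qquad\|(b-a_f)_+\|_2\le Cd^{\beta/2}\rho(f).$$
These follow from Lemma A.1 if $f$ is near, and from $\rho\ge\kappa$ and $\|b\|_2\le Cd^{\beta/2}$ if $f$ is far. The product in (C3) is negative only when one factor is, so its expectation is at least $-Cd^{\beta/2}\rho(f)\rho(g)$.

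For small $d_0$, Proposition B.1 absorbs this term and gives (C2). If $d=0$, then (C2) forces both strategies to be the point mass at $f^*$. Otherwise Lemma C.2 applies. This proves (i).

In the minimal-time game, (A1) gives
$$M_c(f,f^*)-\frac12=\frac{\Pi(f,f^*)-\Pi(f^*,f)}{2(1-E[a_fb])}=\frac{-2L(f)+E[(a_f-b)b]}{2(1-E[a_fb])}.\tag{C4}$$
For small $d_0$ the denominator lies in $[1,2]$. The term $E[(a_f-b)b]$ is at most $C\delta d^\beta$ for near $f$, and at most $Cd^{\beta/2}\rho^2$ for far $f$. Hence
$$M_c(f,f^*)-\tfrac12\le-\kappa\rho^2+C\varepsilon\rho.$$

This game is symmetric and constant-sum, so every equilibrium strategy $\mu$ satisfies
$$M_c(f,\mu)\le\tfrac12\le M_c(\mu,f)\quad\text{for all }f.\tag{C5}$$
Taking $f=f^*$ and applying Cauchy–Schwarz gives $\int\rho^2\,d\mu\le C\varepsilon^2$. Together with (A3), this proves (ii).

Finally, $-\kappa\rho^2+C\varepsilon\rho\le C'\varepsilon^2$, and the left side is negative when $d=0$ and $f\ne f^*$. With (i) and (ii), this proves (iii). ∎

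## Appendix D. Persistence over long horizons

From now on $d\in(0,1)$ is fixed. A random walk with positive drift stays nonnegative with positive probability, so $P(w=1)>0$ and $q<1$.

**Lemma D.1.** *In either game, let $n\to\infty$.*

*(a) If $f_n\to f$, then $\liminf a_{f_n}\ge\alpha_f$ almost surely. For fixed $f$ we have $a_f\to\alpha_f$, provided in the minimal-time game that $G(f)>0$.*

*(b) For each $\delta_1>0$, uniformly over $\delta(f)\ge\delta_1$,*
$$\Pi(f,f^*)\le R+o(1),\qquad\Pi(f^*,f)\ge1-q-o(1).$$

*Proof.* (a) If $u<\alpha_f$, then $uW_t(f)<d$ for some $t$. For large $n$ we have $t<n$ and $uW_t(f_n)<d$, so $a_{f_n}\ge u$. For the second claim, note that $a_f\le\alpha_f$ under the stated proviso.

(b) Since $\sqrt Z$ is a supermartingale, (A2) gives
$$\Pi(f,f^*)\le E[(1-a_f)b]+E\sqrt{Z_n}.\tag{D1}$$
The last term tends to zero uniformly by (A3). The first bound follows from compactness, (a) and Fatou's lemma. The second follows from (D1), (A1) and $Eb\le q$. ∎

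The next estimate needs no smallness of $d$. By (C1),
$$\Phi(b,b,s)=\tfrac12(1-b^2)+\psi_b(s),\qquad\psi_b(0)=0,\qquad\psi_b'(s)=\tfrac12\big(e^{-|s|}-b^2e^{|s|}\big)_+.\tag{D2}$$
Thus $\psi_b$ is odd and $0\le\psi_b'\le1/2$.

We use the mean central limit theorem in the following form (Goldstein, 2010). Let $\eta_1,\dots,\eta_n$ be i.i.d. and centred with variance $\sigma^2>0$, and let $N$ be standard normal. Then for every 1-Lipschitz function $\phi$,
$$\Big|E\phi\Big(\sum_t\eta_t\Big)-E\phi(\sigma\sqrt n\,N)\Big|\le E|\eta_1|^3/\sigma^2.$$

**Lemma D.2.** *In the fixed-horizon game, $L(f)\ge\kappa\rho^2-C\delta$ whenever $\delta\le\delta_0$.*

*Proof.* By (C1) and Lemma A.1, $L(f)\ge-E\psi_b(s_n)-C\delta$.

We first decouple $s_n$ from $b=b_n$. Write
$$\psi_b=\psi_d+\sum_{t=1}^n(\psi_{b_t}-\psi_{b_{t-1}}).$$
The $t$-th difference is $\frac12$-Lipschitz. It vanishes unless $W_t(f^*)<1$, which has probability at most $\lambda^t$. Resampling the first $t$ steps of $s_n$ changes it by at most $4\delta t$ and makes it independent of $(b_{t-1},b_t)$. Replacing $s_n$ by a copy independent of $b$ therefore changes $E\psi_b(s_n)$ by at most $2\delta\sum_tt\lambda^t\le C\delta$.

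By the mean central limit theorem, at a further cost $C\delta$ we may replace this copy by $\Sigma N-h$. Here $h=n\gamma$, $\Sigma=\sigma\sqrt n\le C\sqrt h$, and $N$ is independent of $b$. Oddness of $\psi_b$ and symmetry of $N$ give
$$-E\psi_b(\Sigma N-h)=\int_0^\infty E[\psi_b'(y)]\,P(|\Sigma N-y|<h)\,dy.$$
On $\{w=1\}$ we have $b=d$. Hence $E\psi_b'(y)\ge\kappa$ on $[0,y_0]$, where $y_0=\frac12\min(1,\log(1/d))$.

If $h\le1$, then $\Sigma N\in[0,y_0/2]$ with probability at least $\kappa$, so the integral is at least $\kappa\min(h,y_0/2)$. If $h>1$, then for $y\le y_0$ the probability in the integrand is at least $P(|\Sigma N|<h/2)\ge\kappa$. In both cases the integral is at least $\kappa\min(1,h)=\kappa\rho^2$. ∎

*Proof of Theorem 2(i).* For $\delta\le\delta_0$, Lemmas A.1 and D.2 give $L(f)-E|a_f-b|\ge\kappa\rho^2-C\delta$. Choose $\delta_1\le\delta_0$ with $C\delta_1\le\kappa/2$. Treating $\rho=1$ and $\rho<1$ separately, we get
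$$L(f)-E|a_f-b|\ge\kappa\rho^2-C\rho/\sqrt n\qquad\text{for }\delta<\delta_1.\tag{D3}$$
For $\delta\ge\delta_1$ and large $n$, Lemma D.1 gives $L(f)\ge(v-R)/2$. Thus $L\ge\kappa\rho^2-\varepsilon\rho$ everywhere, with $\varepsilon=C/\sqrt n$.

If $\mu=\nu$, the last term of (C3) integrates to $E\big[(\int(a_f-b)\,d\mu)^2\big]\ge0$. So (C2) holds, and Lemma C.2 applies.

Now suppose also that $2q<1+d^2$. If $\delta(f),\delta(g)\ge\delta_1$, then the definition of $\Lambda$, (A1) and Lemma D.1 give
$$\Lambda(f,g)\ge2(1-q)-1+d^2-o(1)\ge\kappa.$$
If one of the two strategies has $\delta<\delta_1$, then (D3) absorbs the last term of (C3). In all cases
$$\Lambda(f,g)\ge\kappa\big(\rho(f)^2+\rho(g)^2\big)-\varepsilon\big(\rho(f)+\rho(g)\big).$$
So (C2) holds for every equilibrium, and Lemma C.2 applies again. ∎

## Appendix E. Breakdown into polymorphism

For $\zeta\in(0,1)$ put $f^\zeta=(1-\zeta)f+\zeta f^*$. Concavity of the logarithm gives $W_t(f^\zeta)\ge W_t(f)^{1-\zeta}W_t(f^*)^\zeta$. Since $W_0=1$, we obtain, with $a$ referring to the fixed-horizon game,
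$$a_{f^\zeta}\le w^\zeta a_f,\qquad\alpha_{f^\zeta}\le w^\zeta\alpha_f.\tag{E1}$$
Thus $E(a_{f^\zeta}-a_f)_+\le\eta(\zeta):=E\min(1,w^\zeta-1)$ for all $f$ and $n$, and $\eta(\zeta)\to0$ as $\zeta\to0$.

*Proof of Theorem 2(ii).* Let symmetric equilibria $\mu_n$ converge weakly to $\mu$ along a subsequence. Put $\bar a_n=\int a_g\,d\mu_n(g)$. By (A1), the equilibrium payoff is $v_n=\frac12(1-E\bar a_n^2)$.

Suppose that $\mu\{f^*\}=1$. Lemma A.1 gives $\bar a_n\to\alpha$ in $L^1$, so $v_n\to v$. But for every $f$,
$$v_n\ge M_n(f,\mu_n)\ge E[(1-a_f)\bar a_n]\longrightarrow E[(1-\alpha_f)\alpha].$$
This contradicts $R>v$. Hence $\mu\{f^*\}<1$.

Next we bound $v_n$ from below. Put $K=2/(1-q)$. Kelly beats $g$ if it survives, $W_n(g)\le KW_n(f^*)$, and $V<d/K$. By Markov's inequality this has probability at least $v_0=d(1-q)^2/4$. So $v_n\ge v_0$, and every $f$ in the support of $\mu_n$ satisfies
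$$E(1-a_f)\ge v_0.\tag{E2}$$

When $G(f)\le-1$ we have $\alpha_f=1$ almost surely. By (E2), compactness and Lemma D.1(a), the supports therefore lie in $\{G\ge-1\}$ for large $n$. On this set the numbers $\log\bar o_i(f)$ are bounded, so almost surely $n^{-1}\log W_n(f)\to G(f)$ uniformly.

Fix $x\in[-1,G(f^*))$ and $\zeta\in(0,1)$. Choose $\epsilon>0$ with $(1-\zeta)(x-\epsilon)+\zeta G(f^*)>x+\epsilon$, and let
$$B=\{f:|G(f)-x|<\epsilon,\ G(f)\ge-1\}.$$
With probability tending to one, $W_n(f^\zeta)>W_n(g)/d$ for all $f,g\in B$, including $g=f$. Give $f$ and $f^\zeta$ the same founding size. Then, uniformly in $f\in B$ and in $g$,
$$M_n(f^\zeta,g)\ge M_n(f,g)-\eta(\zeta)-o(1)\quad\text{for all }g,$$
$$M_n(f^\zeta,g)\ge E(1-a_f)-\eta(\zeta)-o(1)\quad\text{for }g\in B.$$

No strategy in the support gains by moving to $f^\zeta$. Integrating over $f\in B$ gives
$$\eta(\zeta)+o(1)\ge\iint_{B\times B}\big(E(1-a_f)-M_n(f,g)\big)\,d\mu_n\,d\mu_n=\frac12E\Big(\int_B(1-a_f)\,d\mu_n\Big)^2.$$
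The equality follows by symmetrizing and using (A1). By (E2) the right side is at least $\frac12v_0^2\mu_n(B)^2$.

The set $\{|G-x|<\epsilon\}$ is open, so $\mu\{G=x\}\le\sqrt{2\eta(\zeta)}/v_0$. Letting $\zeta\to0$ gives $\mu\{G=x\}=0$. The open set $\{G<-1\}$ also has $\mu$-measure zero.

If the supports had bounded cardinality along a subsequence, some limit point would be finitely supported. Its only possible atom is $f^*$, contradicting $\mu\{f^*\}<1$. ∎

## Appendix F. The displacement of the equilibrium

*Proof of Theorem 3: the expansion.* The function $J$ is finite because $P(W_t(f^*)\le1)\le\lambda^t$. Let $f=f^*+x_n/n$ and $g=f^*+y_n/n$, where $x_n\to x$ and $y_n\to y$. We claim that
$$n\big(M_n(f,g)-M_n(f^*,g)\big)\to J(x).\tag{F1}$$
This implies uniform convergence on bounded sets. By Theorem 2(i), the rescaled supports are bounded. Comparing a support point $f^*+x_n/n$ with the deviation $f^*+x^*/n$ gives $J(x_n)\ge J(x^*)-o(1)$, and hence $x_n\to x^*$.

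To prove (F1), put $s=s_n(f)-s_n(g)$ and $\Delta=|a_f-b|+|a_g-b|$. Since $f^*$ is interior, $\bar r=0$, and so $n^2\gamma(f)\to\frac12\sum_ip_i\xi_i(x)^2$. Thus $\|s\|_4=O(n^{-1/2})$, while $\|\Delta\|_2=O(1/n)$ by Lemma A.1. By (C1) and (D2),
$$\Phi(a_f,a_g,s)=\tfrac12(1-b^2)(1+s)+Q_b(s)-b(a_f-b)+O\big(\Delta(\Delta+|s|)\big),$$
where $Q_b(s)=\psi_b(s)-\frac12(1-b^2)s$. The error term has expectation $O(n^{-3/2})$. We treat the other terms in turn.

First, $|Q_b(s)|\le s^2/2$, and almost surely $b=\alpha$ for all large $n$. By (D2), as $s\to0$,
$$Q_\alpha(s)=-\tfrac14(1+\alpha^2)\mathbf 1_{\{\alpha<1\}}\,s|s|+o(s^2).$$
The pair $(\alpha,\sqrt n\,s)$ converges in law to $\alpha$ and an independent centred normal variable, possibly degenerate. Independence holds because $P(\alpha\ne b_t)\to0$ as $t\to\infty$, while any fixed number of steps contributes $o(1)$ to $\sqrt n\,s$. Uniform integrability and oddness give $nEQ_b(s)\to0$. The same holds with $f^*$ in place of $f$.

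Second, the martingale property gives
$$\frac n2E[(1-b^2)s_n(f)]=-\frac12\sum_{t=1}^nE\big[(b_t^2-b_{t-1}^2)\,n\tilde s_t\big]-n^2\gamma(f)\,\frac{1-Eb^2}2.$$
Here $n\tilde s_t\to S_t(x)$ and $|n\tilde s_t|\le Ct$. By dominated convergence the expression tends to the last two terms of $J(x)$. The term linear in $s_n(g)$ cancels in (F1).

Third, $(1-\delta_0)^tW_t(f^*)\to\infty$ almost surely. So on each path only a fixed finite set of times can attain the minimum of $W_t(f)$. Differentiating that finite minimum, and using $dw\ne1$, gives
$$n(a_f-b)\to-\alpha\mathbf 1_{\{\alpha<1\}}\min_{t\in\mathcal T}S_t(x).$$
The left side is dominated by $CY$. Hence $-nE[b(a_f-b)]$ tends to the first term of $J(x)$, which proves (F1). ∎

*Proof of Theorem 3: the example.* Put $z=4^{1/\theta}$, $p=(4/5,1/5)$ and $O=\operatorname{diag}(5z/4,\,5/z)$. Then $f^*=p$, its growth factors are $z$ and $1/z$, and its Lundberg exponent is $\theta$.

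Fix $\zeta$ with $\max(1/z,3/4)<\zeta<1$, and let $d=\zeta z^{-m}$ for a large integer $m$. Then $dw\ne1$ and $q<1/3$, so the assumptions hold.

Take $x=\frac{4y}{25}(-1,1)$ with $y>0$. Whenever $W_t(f^*)=z^{-j}$, we have $S_t(x)=y(j/2+3t/10)$. Let $t_j$ be the first such time. The standard formulas for a simple random walk give $P(t_j<\infty)=4^{-j}$ and $E[t_j\mid t_j<\infty]=5j/3$. Hence
$$E[S_{t_j}(x);\,t_j<\infty]=yj4^{-j}.$$

After $t_j$, independently of the past, the walk goes no lower with probability $3/4$. In that case $\min_{\mathcal T}S_t(x)=S_{t_j}(x)$. The sequence $b_t$ changes only at $t_1,\dots,t_{m+1}$. Substitution gives $J(x)=hy-\frac{2v}{25}y^2$, where
$$h=\Big(\frac14+\frac1{2z^2}\Big)d^2\sum_{j=1}^mj\Big(\frac{z^2}4\Big)^j-\frac{1-\zeta^2}2\,(m+1)\,4^{-m-1}.$$

The term $j=m$ exceeds the subtracted quantity by at least $\frac14(2\zeta^2-1)m4^{-m}$, and $4^{-m}=(d/\zeta)^\theta$. The term $j=1$ is a positive multiple of $d^2$. Thus $h\ge\kappa(d^2+d^\theta\log(1/d))$, with $\kappa$ independent of $m$. By concavity the maximum over $y>0$ is the global maximum, so $x^*=(h/v)(-1,1)$. Since $v\le1/2$, the bound follows. ∎

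## Appendix G. The minimal-time game with a distant target

*Proof of Theorem 4.* We first show that if $c\to\infty$ and $f=f_c\to f^*$, then
$$\limsup\Pi(f,f^*)\le v.\tag{G1}$$
By Lemmas A.1 and D.1, both $a_f$ and $b$ tend to $\alpha$. Passing to a subsequence, either $n\gamma\to\infty$ or $n\gamma$ is bounded.

In the first case, (D1) and (A3) give $\limsup\Pi(f,f^*)\le E[(1-\alpha)\alpha]\le v$.

In the second case put $n'=\lfloor\log c/G(f^*)\rfloor$, which is comparable to $n$. Since $|s_t|\le2\delta t$ and $\delta\to0$, the strong law gives $T(u)/n'\to1$ for each $u$. The steps of $s_t$ have mean and variance $O(1/n)$, so Kolmogorov's maximal inequality gives $s_{T(u)}-s_{n'}\to0$ in probability. The failure probabilities at horizon $n'$ also tend to $\alpha$. Hence the right side of (A2) equals $M_{n'}(f,f^*)+o(1)$, which is at most $v+o(1)$ by Lemma D.2. This proves (G1).

Suppose that $R<1-q$. The denominator in (C4) lies in $[2(1-q),2]$. If $f_c\to f^*$, then by (G1) and (A1) the numerator has limit superior at most $2v-1+E\alpha^2=0$. Outside any fixed neighbourhood of $f^*$, Lemma D.1(b) bounds the numerator by $R-(1-q)+o(1)$. By compactness and (C5), for each $\delta_1>0$,
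$$0\le\int\big(M_c(f,f^*)-\tfrac12\big)\,d\mu_c(f)\le o(1)-\kappa\,\mu_c\{\delta\ge\delta_1\}.$$
This is the asserted convergence.

Suppose that $R>1-q$, and choose $f$ with $E[(1-\alpha_f)\alpha]>1-q$. Necessarily $G(f)\ge0$. By (E1), replacing $f$ by $f^\zeta$ with small $\zeta$, we may assume $G(f)>0$. For every $g$,
$$\Pi(f,g)\ge E[(1-a_f)a_g],\qquad\Pi(g,f)\le1-Ea_g.$$
By Lemmas A.1 and D.1(a), we get $M_c(f,g)\ge\frac12+\kappa$ for all large $c$ and all $g$ in a fixed neighbourhood of $f^*$. If a subsequence of $\mu_c$ concentrated at $f^*$, then eventually $M_c(f,\mu_c)>1/2$, contradicting (C5). ∎

## Appendix H. The critical thresholds

*Proof of Corollary 5.* We always have $\alpha_f\ge d$, with equality for a safe strategy. Hence $R=(1-d)q$, and
$$\frac{R-v}{1-d}=E\Big[\alpha-\frac{1-\alpha^2}{2(1-d)}\Big],\qquad\frac{R-(1-q)}{1-d}=E\Big[\alpha-\frac{1-\alpha}{1-d}\Big].$$
Both integrands are bounded and continuous in $d$, and equal 1 when $dw\ge1$. When $dw<1$, their derivatives in $d$ are, respectively,
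$$w+\frac{w^2(2d-d^2)-1}{2(1-d)^2}\ge\frac12,\qquad w+\frac{w-1}{(1-d)^2}\ge1.$$

Since $P(w=1)>0$, both expectations are strictly increasing. They tend to $-1/2$ and $-1$ as $d\to0$. As $d\to1$, both tend to $P(w>1)$, which is positive because $f^*$ is not safe. This gives unique zeros $d_1$ and $d_2$, and $d_1<d_2$ because $v<1-q$.

If $R<v$, then $2(1-d)q<1-E\alpha^2\le1-q^2$. Therefore $2q<1+2dq-q^2\le1+d^2$, and Theorem 2(i) covers all equilibria.

For safe $f$, the process $1/W_t(f^*)$ is dominated by the supermartingale $Z_t$. The maximal inequality gives $P(w\ge x)\le1/x$ for $x\ge1$. It follows that $q\le d(1+\log(1/d))$ and $E\alpha^2\le2d-d^2$, so
$$R-v\le\frac{1-d}2\Big(d\big(3+2\log(1/d)\big)-1\Big).\tag{H1}$$
The function $d(3+2\log(1/d))$ increases on $(0,1)$. Hence $d_1\ge d_*$.

For sharpness take $O=\operatorname{diag}(2,2)$ and $p=\big(\frac{1+\epsilon}2,\frac{1-\epsilon}2\big)$. The strategy $(\frac12,\frac12)$ is safe, and Kelly has growth factors $1\pm\epsilon$. The process $1/W_t(f^*)$ is a martingale that tends to zero and rises by a factor of at most $1/(1-\epsilon)$ per step. Optional stopping gives $P(w\ge x)\ge(1-\epsilon)/x$. Thus, for each fixed $d$, the left side of (H1) tends to the right side as $\epsilon\to0$, and so $d_1\to d_*$. ∎
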